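# REBEL Beyond Concentrability: Optimal Error Floors for Regressing Relative Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based policy optimization is usually justified by a suboptimality bound of order $\sqrt{C\epsilon}$, where $\epsilon$ is the regression error and $C$ measures coverage of a comparator. This floor is optimal in the worst case, and offline methods already attain it. We show that REBEL, with no change to the algorithm, can do polynomially better. We define a value $V(\epsilon)$ from the distribution of rewards under the initial policy. We prove that REBEL approaches it at rate $\widetilde O(1/T)$, up to a logarithmic factor in the regression error and an additive $\widetilde O(\sqrt\epsilon)$. Conversely, for every reward distribution, no adaptive reduction to regression can guarantee more than $V(\epsilon/32)+\sqrt\epsilon/2$. When a $g^\alpha$ fraction of responses is $g$-optimal, REBEL has the optimal floor $\widetilde\Theta(\epsilon^{1/\max\{2,\alpha\}})$, while offline regression cannot beat $\epsilon^{1/(\alpha+2)}$.

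## 1 Introduction

REBEL (Gao et al., 2024) fine-tunes a generative model by repeatedly fitting differences of log-probability ratios to differences of rewards. Its main theorem is a reduction to supervised learning. If each regression has error at most $\epsilon$, then some iterate is within

$$O\big(\sqrt{1/T}+\sqrt{C\epsilon}\big)$$

of any comparator whose density ratio to the base distribution is at most $C$.

The second term does not explain why one should iterate. A single regression on base-model samples, followed by a pessimistic choice of policy, also attains $\sqrt{C\epsilon}$, and this is worst-case optimal (Huang et al., 2024; 2025). We therefore ask: ***how much reward can be guaranteed from regressions of a given accuracy, and does REBEL obtain it?***

We answer both questions. The key observation is that ***an on-policy regressor must distinguish a good response from its close competitors, and these can be far rarer than the responses that the initial policy typically produces.*** Our contributions are as follows.

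1. **We lower the error floor of REBEL.** Under the original assumptions on the regressors, a specified iterate approaches a benchmark $V$ at rate $\widetilde O(1/T)$, with no dependence on the number of responses (Theorem 1). As a consequence, $C$ can be replaced by a smaller, gap-dependent coefficient (Corollary 2).
2. **We show that the new floor is optimal for every reward distribution.** No algorithm that learns about the reward through regression can guarantee appreciably more than $V$ (Theorem 3). The one logarithmic factor lost inside $V$ is necessary for on-policy REBEL (Proposition 5).
3. **We separate REBEL from offline methods.** For rewards with polynomial tails, REBEL improves the exponent of $\epsilon$ over every offline regression method and over every bound of the form $\sqrt{C\epsilon}$ (Theorem 4).

## 2 REBEL and Its Regression Problem

Prompts $x\sim\rho$ come from a finite set $\mathcal X$, and responses $y$ come from a measurable space $\mathcal Y$. We identify policies with their densities relative to a common measure, which is counting measure when $\mathcal Y$ is finite. The reward $r(x,y)$ lies in $[0,1]$, and $J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}r(x,y)$. For a function $f$ and policies $\nu,\nu'$, let

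$$\mathrm{err}(f;\nu,\nu')=\mathbb E_{x\sim\rho,\,y\sim\nu,\,y'\sim\nu'}\Big(f(x,y)-f(x,y')-\big(r(x,y)-r(x,y')\big)\Big)^2,$$

where $y$ and $y'$ are independent given $x$.

REBEL starts from a policy $\pi_0$ and uses a step size $\eta$. At iteration $t$ it chooses $\pi_{t+1}$ to minimize an empirical version of $\mathrm{err}(f_t;\pi_t,\mu_t)$, where

$$f_t(x,y)=\frac1\eta\ln\frac{\pi_{t+1}(y|x)}{\pi_t(y|x)}.$$

The base distribution $\mu_t$ is a fixed policy $\mu$ in the hybrid version and is $\pi_t$ in the on-policy version. We write $A_t=f_t-\mathbb E_{\pi_t}f_t$ for the learned advantage, and $C_{\mu\to\pi}=\sup_{x,y}\pi(y|x)/\mu(y|x)$.

## 3 Understanding On-Policy Regression as Localization

The following calculation motivates our definitions. It is not used in the proofs.

**The cost of a persistent mistake.** Suppose a set of excellent responses has mass $p$ under $\pi_0$. Suppose also that the regressor confuses it with a pool of mass $q\gg p$ whose reward is lower by $\Delta$. Under $\pi_0$ this mistake costs about $p\Delta^2$. Once the policy has concentrated on the pool, it costs about $p\Delta^2/q$. The mistake can therefore persist only if $p\lesssim\epsilon q/\Delta^2$. Summing over pools, the mass that can remain hidden is about $\epsilon\,\mathbb E_{\pi_0}[\Delta^{-2}]$.

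**Masking cost.** For a threshold $v\in[0,1]$ and a reward level $a>v$, define

$$H_x(a,v)=\mathbb E_{y'\sim\pi_0(\cdot|x)}\frac{1}{\big(a-\min\{r(x,y'),v\}\big)^{2}},\qquad h_x(v)=\mathbb E_{y\sim\pi_0(\cdot|x)}\frac{\mathbf 1\{r(x,y)>v\}}{H_x(r(x,y),v)}.$$

We call $h_x(v)$ the *masking cost*. It charges each response above $v$ the harmonic mean of its squared relative rewards. Since $1\le H_x(a,v)\le(a-v)^{-2}$ for $v<a\le1$,

$$\mathbb E_{\pi_0}(r-v)_+^2\;\le\;h_x(v)\;\le\;\pi_0(r>v\mid x).\tag{1}$$

The usual coverage argument sees only the left-hand side.

**The benchmark.** We define

$$V(\epsilon)=\inf\big\{\mathbb E[v]\;:\;\mathbb E[h_x(v)]\le\epsilon\big\}.$$

The infimum is over random thresholds $v\in[0,1]$ that take finitely many values and may depend on $x\sim\rho$. The function $V$ is nonincreasing.

Let $P_x$ be the law of $r(x,y)$ under $\pi_0(\cdot|x)$. We call the distribution of $P_x$ over $x\sim\rho$ the *reward profile*. The function $V$ depends only on this profile. In particular, because thresholds may be random, splitting a prompt into copies does not change $V$.

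## 4 Theoretical Analysis

We use two assumptions. The first is the regression assumption of Gao et al. (2024).

**Assumption 1 (Regression error).** For some $\epsilon\in(0,1]$ and all $t<T$, $\mathrm{err}(f_t;\pi_t,\mu_t)\le\epsilon$.

**Assumption 2 (Bounded advantages).** For some $A\ge1$, we have $|A_t(x,y)|\le A$ for all $t,x,y$, and $\eta\le1/A$.

The second appears in their mirror descent lemma. With $\pi_0$ uniform, their explicit bound is $2A\sqrt{\ln|\mathcal Y|/T}+\sqrt{10\,C_{\mu\to\pi^*}\epsilon}$. We allow any $\pi_0$. Throughout, $L=\ln(e/\epsilon)$.

### 4.1 The guarantee

**Theorem 1.** *Under Assumptions 1 and 2, for any base distributions $\mu_t$, the last iterate of REBEL satisfies*

$$J(\pi_T)\;\ge\;V(25\epsilon L)-\frac{7L}{\eta T}-27\,\eta T\epsilon .$$

*Consequently, the iterate $\hat\pi=\pi_{\hat t}$ with $\hat t=\min\{T,\lfloor\eta^{-1}\sqrt{L/\epsilon}\rfloor\}$ satisfies*

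$$J(\hat\pi)\;\ge\;V(25\epsilon L)-\frac{7L}{\eta T}-41\sqrt{\epsilon L}.$$

The theorem has no coverage assumption. The step size can be the constant $1/A$, and the stopping rule needs no knowledge of the profile. The proof is in Appendix A.

To compare with the original statement, we translate $V$ into a guarantee against a comparator.

**Localized coverage.** For $\delta>0$, define

$$C_\delta(\pi^*)=\sup_{x,y}\;\frac{\pi^*(y|x)}{\pi_0(y|x)}\;\mathbb E_{y'\sim\pi_0(\cdot|x)}\frac{\delta}{\max\{\delta,\;r(x,y)-r(x,y')\}}.$$

This coefficient discounts competitors $y'$ that are clearly worse than $y$. Also let $\bar C(\pi^*)=\mathbb E_x\mathbb E_{\pi^*}[\pi^*/\pi_0]$. Both coefficients are at most $C_{\pi_0\to\pi^*}$.

**Corollary 2.** *Under Assumptions 1 and 2, simultaneously for all $\pi^*$ and all $\delta>0$,*

$$J(\pi^*)-J(\hat\pi)\le\min\Big\{5\sqrt{\bar C(\pi^*)\epsilon L},\;\;\delta+\frac{25\,C_\delta(\pi^*)\,\epsilon L}{\delta}\Big\}+\frac{7L}{\eta T}+41\sqrt{\epsilon L}.$$

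Gao et al. ask whether changing the loss function could yield gap-dependent bounds. Corollary 2 shows that the square loss already yields one.

**Example (Binary rewards).** Suppose $r\in\{0,1\}$ and $\pi_0(r=1\mid x)\ge1/C$ for all $x$. For $\pi^*=\pi_0(\cdot\mid x,r=1)$ we have $C_\delta(\pi^*)\le1+C\delta$. Taking $\delta=5\sqrt{\epsilon L}$ gives a floor of $O(C\epsilon L+\sqrt{\epsilon L})$ in place of $\sqrt{C\epsilon}$.

### 4.2 No reduction to regression does better

A *regression algorithm* knows $\rho$, $\pi_0$, $\epsilon$ and the reward profile. It makes $T$ queries, each a pair of policies $(\nu,\nu')$, and it may choose them adaptively and at random. Each answer is a function $f$ with values in $[0,1]$ and $\mathrm{err}(f;\nu,\nu')\le\epsilon$. The algorithm then outputs any policy. We call it *offline* if all its queries are $(\pi_0,\pi_0)$.

REBEL is a regression algorithm: it queries $(\pi_t,\mu_t)$ and sets $\pi_{t+1}\propto\pi_te^{\eta f}$. In this model Assumption 2 holds with $A=1$ for every $\eta\le1$.

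**Theorem 3.** *Fix any reward profile, any $\epsilon\in(0,1]$, any $T$ and any regression algorithm. There is an instance with this profile, and a valid way to answer the queries, such that the output $\pi$ satisfies*

$$\mathbb E\,J(\pi)\le V(\epsilon/32)+\tfrac12\sqrt\epsilon .$$

Together, Theorems 1 and 3 show that ***for every reward profile, REBEL matches the best reduction to regression***, up to a factor $O(L)$ in the regression error and an additive $O(\sqrt{\epsilon L})$. The additive term does not depend on coverage.

Theorem 3 also recovers the worst case. Suppose the reward is $g=\sqrt{C\epsilon/32}\le1$ with probability $1/C$ and zero otherwise. Then $h_x(0)=\epsilon/32$, so the regret is at least $g-\sqrt\epsilon/2$. Any improvement on $\sqrt{C\epsilon}$ must therefore depend on the instance.

### 4.3 A polynomial separation from offline regression

**Theorem 4.** *Fix $\alpha>0$, and suppose that $\pi_0(r\ge1-g\mid x)=g^\alpha$ for all $x$ and $g\in[0,1]$. Let $\beta=\max\{2,\alpha\}$. The following hold as $\epsilon\to0$, with constants depending on $\alpha$.*

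1. *Under Assumptions 1 and 2, if $\eta T\ge\epsilon^{-1/\beta}$, then $1-J(\hat\pi)=\widetilde O(\epsilon^{1/\beta})$.*
2. *Every regression algorithm has expected regret $\Omega(\epsilon^{1/\beta})$ on some instance with this profile.*
3. *Every offline regression algorithm has expected regret $\Omega(\epsilon^{1/(\alpha+2)})$ on some instance with this profile.*
4. *Every $\pi^*$ satisfies $1-J(\pi^*)+\sqrt{\bar C(\pi^*)\epsilon}=\Omega(\epsilon^{1/(\alpha+2)})$.*

Part 4 says that no choice of comparator in a standard coverage bound can give part 1. For uniformly distributed rewards ($\alpha=1$), the floor falls from $\epsilon^{1/3}$ to $\widetilde O(\epsilon^{1/2})$. For $\alpha\ge2$, REBEL reaches regret $\delta$ while tolerating a regression error about $\delta^{-2}$ times larger than any offline method can.

### 4.4 The logarithmic factor

The factor $L$ inside $V$ arises because the regressor can spend its error on different prompts at different times. It cannot be removed from Theorem 1.

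**Proposition 5.** *There are instances with $\epsilon\to0$ on which, for every $\eta\le1$, some run of on-policy REBEL satisfies Assumptions 1 and 2 with $A=1$ and has*

$$J(\pi_t)\le V(\epsilon L/3000)-\epsilon^{1/3}\qquad\text{for all }t.$$

Theorem 1 measures coverage through $\pi_0$. A hybrid run also retains the original floor relative to $\mu$, without a logarithm. The argument for this is standard, and we record it to complete the comparison.

**Proposition 6.** *Under Assumptions 1 and 2 with $\mu_t=\mu$, every $\pi^*$ satisfies*

$$J(\pi^*)-\max_{1\le t\le T}J(\pi_t)\le\frac{\mathbb E_x\mathrm{KL}(\pi^*\|\pi_0)}{\eta T}+4\sqrt{C_{\mu\to\pi^*}\epsilon}.$$

## 5 Related Work

**Approximate mirror descent.** The analysis of Gao et al. (2024) follows that of natural policy gradient in Agarwal et al. (2021). Xiao (2022) and Alfano et al. (2023) give faster rates for policy mirror descent, the latter with general parameterization and floors that scale with concentrability. The $1/T$ rate is thus familiar. Our contribution is the floor and its optimality.

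**Offline alignment.** The closest benchmark is $\chi^2$-regularization. Huang et al. (2024; 2025) attain $\sqrt{\bar C\epsilon}$ from one regression, and the latter paper proves a matching worst-case lower bound for a fixed reward model. Theorem 3 allows adaptive refitting and holds for each profile. Theorem 4 shows that refitting changes the exponent.

**On-policy post-training.** Kim et al. (2026) show that coverage improves along on-policy training, and separate on-policy from offline preference learning for linear softmax policies. They also study reward regression under a class-dependent notion of coverage. Huang et al. (2026) prove that on-policy REBEL and related methods learn efficiently with linear softmax policies, at a cost governed by the initial probability of optimal responses. Mousavi-Hosseini and Erdogdu (2026) establish a base-model barrier for policy gradients. These works count samples or gradient steps, which we do not. We instead characterize what regression accuracy alone implies, with no structure on the policy class.

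**Gap-dependent rates.** Inverse squared gaps govern best-arm identification (Audibert et al., 2010). The exponent $1/\max\{2,\alpha\}$ is the one found by Carpentier and Valko (2015) for infinitely many armed bandits, with $1/\epsilon$ in the role of their sampling budget. Their errors come from sampling noise, while ours are adversarial and controlled only on average. Hu et al. (2021) obtain fast offline rates from margin conditions.

**Techniques.** Square-root coordinates for replicator dynamics are classical (Shahshahani, 1979). In these coordinates REBEL resembles the noisy power method (Hardt and Price, 2014). Solving stable directions forward and unstable directions backward is the standard device of exponential dichotomies (Coppel, 1978).

## 6 Conclusion and Future Work

The error floor of REBEL is determined by the masking cost of the initial reward distribution. It can be polynomially smaller than concentrability suggests, and it is nearly the best that a reduction to regression can offer.

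Three questions remain. First, the additive terms mean that our general characterization does not resolve floors below $\sqrt{\epsilon L}$. Second, another algorithm might avoid the logarithm in Proposition 5. Third, our lower bound uses a continuum of responses, unrestricted regressors, and access to the reward only through regression. Structured policy classes or direct reward queries may allow more.

## A Proof of Theorem 1

We show that, at each prompt, the masking cost of a threshold slightly above the final reward is bounded by the errors made along the run.

Let $\tau=\eta T$ and $d_t=(f_t-r)-\mathbb E_{\pi_t}(f_t-r)$. The two responses are conditionally independent and $d_t$ is centered under $\pi_t$, so

$$\mathbb E_x\mathbb E_{\pi_t}d_t^2+\mathbb E_x\mathbb E_{\mu_t}d_t^2=\mathrm{err}(f_t;\pi_t,\mu_t)\le\epsilon.\tag{2}$$

Fix a prompt and omit it from the notation. For $s\in[\eta t,\eta(t+1)]$, define

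$$p_s=\frac{\pi_t\,e^{(s-\eta t)A_t}}{\mathbb E_{\pi_t}e^{(s-\eta t)A_t}}.$$

This path is continuous and passes exactly through the iterates: $p_{\eta t}=\pi_t$. The denominator is at least one by Jensen's inequality, so Assumption 2 gives $p_s\le3\pi_t$. Put

$$J_s=\mathbb E_{p_s}r,\qquad \xi_s=d_t-\mathbb E_{p_s}d_t,\qquad\sigma_s^2=\mathbb E_{p_s}\xi_s^2 .$$

Except at finitely many times,

$$\partial_sp_s=(r-J_s+\xi_s)\,p_s.\tag{3}$$

The factor in parentheses is bounded, which justifies differentiating expectations below. Also $\sigma_s^2\le3\mathbb E_{\pi_t}d_t^2$, so (2) gives $\mathbb E_x\sigma_s^2\le3\epsilon$. Finally, define

$$D=\int_0^\tau\sigma_s^2\,ds,\qquad B=\int_0^\tau\frac{\sigma_s^2}{1+s}\,ds,\qquad v=J_\tau+4D+\frac4\tau,\qquad W=\frac\tau2 .$$

The first lemma shows that the run could not have put much mass above $v$ in its first half.

**Lemma 7.** *For $s\le s'$, we have $J_s\le J_{s'}+\frac14\int_s^{s'}\sigma_u^2\,du$. Moreover, $p_s(r>v)\le1/2$ for all $s\le W$.*

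*Proof.* By (3) and Cauchy–Schwarz,

$$\dot J_s=\mathrm{Var}_{p_s}(r)+\mathrm{Cov}_{p_s}(r,\xi_s)\ge\mathrm{Var}_{p_s}(r)-\sigma_s\sqrt{\mathrm{Var}_{p_s}(r)}\ge-\sigma_s^2/4 .$$

This proves the first claim. It also gives $v-J_s\ge g:=3D+4/\tau$ for all $s\le\tau$.

Let $a_s=\sqrt{p_s(r>v)}$. If $a_0=0$, then $a_s=0$ throughout. Otherwise $a_s>0$, and

$$2a_s\dot a_s=\mathbb E_{p_s}\big[\mathbf 1\{r>v\}(r-J_s+\xi_s)\big]\ge ga_s^2-a_s\sigma_s .$$

Divide by $2a_s$ and integrate from $s\le W$ to $\tau$ with the integrating factor $e^{-g(u-s)/2}$. Using $a_\tau\le1$,

$$a_s\le e^{-g(\tau-s)/2}+\frac12\int_s^\tau e^{-g(u-s)/2}\sigma_u\,du\le e^{-g\tau/4}+\frac12\sqrt{\frac Dg}\le\frac1e+\frac1{2\sqrt3}<\frac1{\sqrt2}.\qquad\square$$

The second lemma is the main step.

**Lemma 8.** *Let $\gamma_0=4D+2\sqrt B+2L/\tau$ and $w=\min\{1,v+\gamma_0\}$. Then $h(w)\le8B+\epsilon$.*

*Proof.* Since $h(1)=0$, assume $v+\gamma_0<1$. Define

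$$N_s=\exp\Big(\frac12\int_0^s(J_u-v)\,du\Big),\qquad\phi_s=N_s\sqrt{p_s},\qquad b_s=\xi_s\sqrt{p_s}.$$

We have $N_s\le1$ because $J_u\le v$. In the $L^2$ norm over responses, $\|\phi_s\|=N_s$ and $\|b_s\|=\sigma_s$. Equation (3) becomes $\partial_s\phi_s=\frac12(r-v)\phi_s+\frac12N_sb_s$. Hence, for each response,

$$\phi_s=e^{(r-v)s/2}\sqrt{\pi_0}+\frac12\int_0^se^{(r-v)(s-u)/2}N_ub_u\,du.\tag{4}$$

*Step 1: responses below $v$ control $N_s$.* Let $M_s=\mathbb E_{\pi_0}e^{-s(v-r)_+}$. For $s\le W$, Lemma 7 gives $N_s\le\sqrt2\,\|\phi_s\mathbf 1\{r\le v\}\|$. On this set the exponentials in (4) are at most one, so

$$N_s\le\sqrt{2M_s}+\frac1{\sqrt2}\int_0^sN_u\sigma_u\,du.\tag{5}$$

Fix $\gamma\in[\gamma_0,1-v]$. Let $\|\cdot\|_\gamma$ be the norm of $L^2\big([0,W],(1+s)e^{-\gamma s}ds\big)$, and let $Q_\gamma=\|N\|_\gamma<\infty$. We bound this norm for each term on the right of (5).

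For the first term, put $\Delta=v+\gamma-\min\{r,v\}\in(0,1]$. Then

$$\|\sqrt M\|_\gamma^2\le\mathbb E_{\pi_0}\int_0^\infty(1+s)e^{-\Delta s}ds=\mathbb E_{\pi_0}\big[\Delta^{-1}+\Delta^{-2}\big]\le2H(v+\gamma,v).$$

For the second term, note that $\|\mathbf 1_{[u,W]}\|_\gamma^2\le e^{-\gamma u}\big((1+u)/\gamma+1/\gamma^2\big)$. Minkowski's inequality and then Cauchy–Schwarz give

$$\Big\|\int_0^{\,\cdot}N_u\sigma_u\,du\Big\|_\gamma\le\int_0^WN_u\sigma_u\|\mathbf 1_{[u,W]}\|_\gamma\,du\le Q_\gamma\sqrt{\frac D\gamma+\frac B{\gamma^2}}\le\frac{Q_\gamma}{\sqrt2},$$

where the last step uses $\gamma\ge4D$ and $\gamma\ge2\sqrt B$. Thus (5) implies $Q_\gamma\le2\sqrt{H(v+\gamma,v)}+Q_\gamma/2$, that is,

$$Q_\gamma^2\le16\,H(v+\gamma,v).\tag{6}$$

*Step 2: responses above $w$ must have been suppressed by errors.* Take $y$ with $\gamma:=r(y)-v>\gamma_0$. Solving (4) at $s=W$ for the initial value gives

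$$\sqrt{\pi_0(y)}=e^{-\gamma W/2}N_W\sqrt{p_W(y)}-\frac12\int_0^We^{-\gamma u/2}N_ub_u(y)\,du .$$

By Cauchy–Schwarz, the square of the integral is at most $Q_\gamma^2\int_0^Wb_u(y)^2(1+u)^{-1}du$. Using (6), $N_W\le1$ and $\gamma W\ge L$, we obtain

$$\pi_0(y)\le2e^{-L}p_W(y)+8H(r(y),v)\int_0^W\frac{b_u(y)^2}{1+u}\,du .$$

Divide by $H(r(y),v)\ge1$ and integrate over $\{r>w\}$. Since $H(a,w)\ge H(a,v)$ for $a>w$,

$$h(w)\le2e^{-L}+8B\le\epsilon+8B.\qquad\square$$

*Proof of Theorem 1.* If $\tau>1/\epsilon$, the first bound is trivial, so assume otherwise. Averaging over prompts gives

$$\mathbb E_xD\le3\tau\epsilon,\qquad\mathbb E_xB\le3\epsilon\ln(1+\tau)\le3\epsilon L .$$

By Lemma 8, the threshold $w=w(x)$ satisfies $\mathbb E_xh_x(w)\le25\epsilon L$. The definition of $V$ therefore gives

$$V(25\epsilon L)\le\mathbb E_xw\le J(\pi_T)+24\tau\epsilon+\frac{4+2L}{\tau}+2\sqrt{3\epsilon L}.$$

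The first bound follows from $L\ge1$ and $2\sqrt{3\epsilon L}\le3\tau\epsilon+L/\tau$.

For the second bound, apply the first to the initial $\hat t$ iterations. We always have $\eta\hat t\le\sqrt{L/\epsilon}$. If $\hat t<T$, we also have $\eta\hat t\ge\frac12\sqrt{L/\epsilon}$, because $\eta\le1\le\sqrt{L/\epsilon}$. The two error terms thus sum to at most $7L/(\eta T)+(14+27)\sqrt{\epsilon L}$. $\square$

## B Proof of Corollary 2

Let $v$ be any random threshold with $\mathbb E h_x(v)\le\epsilon':=25\epsilon L$. By Cauchy–Schwarz and (1),

$$J(\pi^*)-\mathbb Ev\le\mathbb E\,\mathbb E_{\pi^*}(r-v)_+\le\sqrt{\bar C(\pi^*)\epsilon'}.$$

For the localized bound, let $\omega(x,y)$ be the expectation over $y'$ in the definition of $C_\delta$. Suppose $\gamma=r(x,y)-v>\delta$. The quantity

$$r(x,y)-\min\{r(x,y'),v\}=\max\{\gamma,\;r(x,y)-r(x,y')\}$$

is at least $\gamma$, and is also at least $\max\{\delta,r(x,y)-r(x,y')\}$. Hence $H_x(r(x,y),v)\le\omega(x,y)/(\gamma\delta)$. It follows that

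$$\mathbb E_{\pi^*}(r-v)_+\le\delta+\frac1\delta\,\mathbb E_{\pi_0}\Big[\frac{\pi^*}{\pi_0}\,\omega\,\frac{\mathbf 1\{r>v\}}{H_x(r,v)}\Big]\le\delta+\frac{C_\delta(\pi^*)\,h_x(v)}{\delta}.$$

Take expectations, take the infimum over $v$ in both bounds, and apply Theorem 1. $\square$

## C Proof of Theorem 3

We first pair the true reward $R$ with a displayed reward $Z$. The error of the display stays small even after conditioning on $Z$.

**Lemma 9.** *For each $x$ and $v\in[0,1]$, there is a pair $(R,Z)$ with $R\sim P_x$, $Z\in[0,v]$ and $\mathbb E[(R-Z)^2\mid Z]\le4h_x(v)$ almost surely.*

*Proof.* Write $h=h_x(v)$. If $h=0$, then $R\le v$ almost surely and we take $Z=R$. Otherwise, set $w=v+\sqrt{2h}$ and $q=\Pr(R>w)$. Define

$$\lambda(S)=\Pr\big(R\le w,\ \min\{R,v\}\in S\big),\qquad H^-(a)=\int(a-z)^{-2}\lambda(dz),$$

so that $H_x(a,v)=H^-(a)+q/(a-v)^2$.

Since $H_x(\cdot,v)$ is decreasing, $h\ge q/H_x(w,v)$. Hence $(w-v)^2H_x(w,v)\ge2q$, and so $(w-v)^2H^-(w)\ge q$. The function $(a-v)^2H^-(a)$ is nondecreasing for $a>v$, because $\lambda$ is supported on $[0,v]$. Therefore

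$$H^-(a)\ge H_x(a,v)/2\qquad\text{for all }a\ge w.$$

If $R\le w$, set $Z=\min\{R,v\}$. If $R>w$, draw $Z$ from the distribution $(R-z)^{-2}\lambda(dz)/H^-(R)$. For every Borel set $S$,

$$\mathbb E\big[(R-Z)^2\mathbf 1\{Z\in S\}\big]\le2h\,\lambda(S)+\lambda(S)\,\mathbb E\frac{\mathbf 1\{R>w\}}{H^-(R)}\le4h\,\lambda(S)\le4h\Pr(Z\in S).\qquad\square$$

Next we turn any such pair into a hard instance.

**Lemma 10.** *For each $x$, let $(R_x,Z_x)\in[0,1]^2$ satisfy $R_x\sim P_x$ and, almost surely,*

$$\mathbb E[(R_x-Z_x)^2\mid Z_x]\le k(x),\qquad\mathbb E[R_x\mid Z_x]\le b(x).$$

*Suppose $\mathbb E_xk(x)\le\epsilon/8$. Then for every $\zeta>0$ and every regression algorithm, there are an instance with the given profile and valid answers for which $\mathbb EJ(\pi)\le\mathbb E_xb(x)+\zeta$. For offline algorithms, the condition on $k$ may be replaced by $\mathbb E_x\mathbb E(R_x-Z_x)^2\le\epsilon/2$.*

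*Proof.* Split each prompt into copies $(x,i)$, $i\le m$, each of probability $\rho(x)/m$. Responses are pairs $(z,u)\in[0,1]\times[0,1)$. The initial policy draws $z$ from the law of $Z_x$ and draws $u$ uniformly and independently.

Let $\Psi_x(z,\cdot)$ be the quantile function of $R_x$ given $Z_x=z$. The two conditional bounds hold for $z$ in a set of full measure. Put $\bar z=z$ on that set, and let $\bar z$ be a fixed point of the set otherwise. Draw independent uniform shifts $\theta_{x,i}\in[0,1)$, and define

$$r_\theta\big((x,i),(z,u)\big)=\Psi_x\big(\bar z,\ (u+\theta_{x,i})\bmod1\big),\qquad f\big((x,i),(z,u)\big)=\bar z .$$

For every $\theta$, the pair $(r_\theta,f)$ has the law of $(R_x,Z_x)$ under the initial policy. The instance thus has the required profile. For every fixed prompt and response,

$$\mathbb E_\theta(r_\theta-f)^2\le k(x),\qquad\mathbb E_\theta r_\theta\le b(x).$$

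Answer a query with $f$ when this is valid, and with $r_\theta$ otherwise. Consider the auxiliary run in which every answer is $f$. Given the algorithm's random seed, its queries and output do not depend on $\theta$. Its output therefore has expected value at most $\mathbb E_xb(x)$.

For each query in the auxiliary run, the error of $f$ has the form $\sum_{x,i}\rho(x)X_{x,i}/m$. The variables $X_{x,i}\in[0,4]$ are independent and satisfy $\mathbb EX_{x,i}\le4k(x)$. The error thus has mean at most $\epsilon/2$ and variance at most $4/m$. By Chebyshev's inequality and a union bound, the real and auxiliary runs differ with probability at most $16T/(m\epsilon^2)$. Choose $m$ to make this at most $\zeta$, and fix a $\theta$ for which the expected value of the real output is at most its average over $\theta$.

For an offline algorithm, $\mathrm{err}(f;\pi_0,\pi_0)\le2\mathbb E_x\mathbb E(R_x-Z_x)^2\le\epsilon$ for every $\theta$, so the two runs coincide. $\square$

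*Proof of Theorem 3.* Choose a random threshold with $\mathbb Eh_x(v)\le\epsilon/32$ and $\mathbb Ev\le V(\epsilon/32)+\zeta$. Treat the finitely many pairs $(x,v)$ as prompts, which preserves the profile. Lemma 9 supplies the hypotheses of Lemma 10 with $k=4h_x(v)$ and $b=v+2\sqrt{h_x(v)}$. By Jensen's inequality, the resulting value is at most

$$V(\epsilon/32)+2\sqrt{\epsilon/32}+2\zeta .$$

For small $\zeta$, this is at most $V(\epsilon/32)+\sqrt\epsilon/2$. $\square$

## D Proof of Theorem 4

Write $G=1-r$, so that $\pi_0(G\le g)=g^\alpha$.

**Part 1.** Let $v=1-d$ with $d>0$. If $G(y)\le d/2$, then $r(y)-\min\{r(y'),v\}\ge\frac12\max\{G(y'),d\}$. Therefore

$$h_x(1-d)\ge\frac{(d/2)^\alpha}{4I(d)},\qquad I(d):=\mathbb E_{\pi_0}\max\{G,d\}^{-2}=1+2\int_d^1g^{\alpha-3}dg .$$

We have $I(d)=O(1)$ for $\alpha>2$, and $I(d)=O(d^{\alpha-2})$ for $\alpha<2$. In both cases $h_x(1-d)\ge c_\alpha d^\beta$ for some $c_\alpha>0$. Jensen's inequality then gives

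$$1-V(25\epsilon L)\le(25\epsilon L/c_\alpha)^{1/\beta}.$$

For $\alpha=2$, we have $I(d)\le L$ whenever $d\ge\sqrt\epsilon$. Hence $d\le\sqrt\epsilon+4\sqrt{L\,h_x(1-d)}$ for all $d$, and $1-V(25\epsilon L)\le21L\sqrt\epsilon$. In every case, Theorem 1 completes the proof.

**Parts 2 and 3.** The pair $Z=\min\{R,1-d\}$ satisfies

$$(R-Z)^2\le d^2,\qquad\mathbb E(R-Z)^2\le d^{\alpha+2},\qquad\mathbb E[R\mid Z]\le1-\frac{\alpha d}{\alpha+1}.$$

The offline case of Lemma 10 with $d=(\epsilon/2)^{1/(\alpha+2)}$ proves part 3. The general case with $d=\sqrt{\epsilon/8}$ proves part 2 for $\alpha\le2$. For $\alpha>2$, inequality (1) gives $V(\epsilon/32)\le1-(\epsilon/32)^{1/\alpha}$. Theorem 3 then gives regret at least $(\epsilon/32)^{1/\alpha}-\sqrt\epsilon/2=\Omega(\epsilon^{1/\alpha})$.

**Part 4.** Let $d=1-J(\pi^*)$. We may assume $\bar C(\pi^*)<\infty$, which forces $d>0$. By Markov's inequality, the event $G\le2d$ has probability at least $1/2$ under $\pi^*$. Cauchy–Schwarz gives $1/4\le\bar C(\pi^*)(2d)^\alpha$. Finally,

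$$d+\tfrac12\sqrt{\epsilon\,(2d)^{-\alpha}}=\Omega(\epsilon^{1/(\alpha+2)})\qquad\text{uniformly in }d>0.\qquad\square$$

## E Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Let $n\ge3$, $\kappa=2^{-n-1}$ and $\epsilon=200\kappa^3$. For $j=1,\dots,n$, let $g_j=2^{-j}$. Prompt $j$ has probability $\kappa/g_j$ and two responses. The good response has reward $g_j$ and initial probability $m_j=\kappa^2/g_j\le\kappa/2$. The other has reward zero. One further prompt, with all rewards zero, carries the remaining probability.

At prompt $j$, let $\pi_{t+1}\propto\pi_te^{\eta r}$ while $\eta tg_j<1$, and let $\pi_{t+1}\propto\pi_te^{-\eta r}$ afterwards. Assumption 2 holds with $A=1$. The switch occurs at a time $t_j$ with $\eta t_jg_j\le3/2$. Tracking the odds of the good response, which start below $2m_j$, gives

$$\pi_t(\text{good}\mid j)\le2m_je^{3-\eta tg_j}\qquad\text{for all }t.$$

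The on-policy error at prompt $j$ is zero before the switch, and is at most $8g_j^2\pi_t(\text{good}\mid j)$ after it. The total error at time $t$ is therefore at most

$$16e^3\kappa^3\sum_{j:\,\eta tg_j\ge1}e^{-\eta tg_j}\le16e^3\kappa^3\sum_{k\ge0}e^{-2^k}\le\epsilon .$$

So Assumption 1 holds, while $J(\pi_t)\le e^3n\kappa^2$ for all $t$.

We now bound $V$ from below. For $0\le v<g_j$,

$$h_j(v)\ge\frac{m_j}{m_j(g_j-v)^{-2}+g_j^{-2}}\ge\frac12\min\{(g_j-v)^2,\ \kappa^2g_j\}.$$

Hence $g_j-v\le\sqrt{2h_j(v)}+2h_j(v)/\kappa^2$ for all $v\in[0,1]$. Averaging gives $V(\epsilon')\ge n\kappa-\sqrt{2\epsilon'}-2\epsilon'/\kappa^2$ for every $\epsilon'$. Since $L\le3n$, we have $\epsilon L/3000\le n\kappa^3/5$, and so

$$V(\epsilon L/3000)\ge\tfrac35n\kappa-\sqrt{n\kappa^3}.$$

For large $n$, this exceeds $e^3n\kappa^2+6\kappa\ge J(\pi_t)+\epsilon^{1/3}$. $\square$

*Proof of Proposition 6.* Assume the right-hand side is finite, and use the path from Appendix A. By (3),

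$$-\partial_s\mathrm{KL}(\pi^*\|p_s)=\mathbb E_{\pi^*}r-J_s+\mathbb E_{\pi^*}d_t-\mathbb E_{p_s}d_t .$$

By (2) and $p_s\le3\pi_t$, the averages over $x$ of the last two terms have absolute values at most $\sqrt{C_{\mu\to\pi^*}\epsilon}$ and $\sqrt{3\epsilon}$. Integrating over $[0,\tau]$ gives

$$J(\pi^*)-\frac1\tau\int_0^\tau\mathbb E_xJ_s\,ds\le\frac{\mathbb E_x\mathrm{KL}(\pi^*\|\pi_0)}{\tau}+\sqrt{C_{\mu\to\pi^*}\epsilon}+\sqrt{3\epsilon}.$$

For $s\in[\eta t,\eta(t+1)]$, Lemma 7 gives $\mathbb E_xJ_s\le J(\pi_{t+1})+\frac34\eta\epsilon$. The claim follows from $\eta\le1$, $\epsilon\le1$ and $C_{\mu\to\pi^*}\ge1$. $\square$
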